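\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\one}{\mathds{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\hat{\mathcal{R}}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Estimating the optimal error rate of prediction intervals\\ with controlled length in the heteroscedastic Gaussian regression}
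\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well one can estimate the smallest error rate achievable by a prediction interval of expected length $\ell$ in heteroscedastic Gaussian regression. The noise level is an arbitrary function bounded by a known constant $\sigma_1$, so that no procedure approaches the optimal interval uniformly over the model. When the regression function is known, we show that the optimal error rate can be estimated nonetheless. For fixed $\ell$, the minimax rate is $n^{-1/2}$ if and only if $\ell\geq\sqrt{8/e}\,\sigma_1$. It is $(\log n)^{-3/2}$ if $\ell<2\sigma_1/\sqrt e$. Between these thresholds it is $n^{-\alpha}$ up to a logarithmic factor, where $\alpha=\frac2\pi\arccos\frac{2\sigma_1}{\sqrt e\,\ell}$. One explicit estimator attains all three upper bounds. Above the second threshold, and if the noise level is also bounded from below, the regression function can be replaced by an independent estimator with bounded error, at the price of its mean squared error. The excess risk of any given prediction interval can then be measured from the data.
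\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction interval (PI) is judged by its error rate and its expected length. Both are easy to measure on held-out data, but they do not tell the practitioner whether a much better interval exists. If intervals of average length $\ell$ miss the response $20\%$ of the time, the fault may lie with the algorithm or with the noise.

Denis, Hebiri and Zaoui~\cite{DHZ} set up the benchmark for this question. In the model $Y=f^*(\bX)+\sigma(\bX)\varepsilon$ with Gaussian $\varepsilon$, they describe the PI with the smallest error rate among those of expected length at most $\ell$. We denote this smallest error rate by $\cR(\ell)$ and call $\cR$ the \emph{frontier}. They prove that a plug-in PI approaches the frontier, and they give rates when $f^*$ and $\sigma^2$ are Lipschitz, under margin and design conditions. Such rates deteriorate with the dimension, and the excess risk that they control is not observed.

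Here we estimate the frontier itself, with no regularity condition on $\sigma$. The optimal PI cannot be learned in this generality. However, $\cR(\ell)$ depends only on the distribution of $\sigma(\bX)$, which is identified by the distribution of the residuals. Recovering that distribution is a severely ill-posed problem, and one would expect logarithmic rates. We show that for all sufficiently large $\ell$ the rate is parametric.

\paragraph*{Main contributions.}
Assume that $\sigma\leq\sigma_1$ for a known $\sigma_1$ and, to begin with, that $f^*$ is known. Theorem~\ref{thm:main} gives the minimax rate for estimating $\cR(\ell)$ from $n$ observations, for fixed $\ell$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c||c}
Length & Minimax rate\\ \hline
$\ell/\sigma_1\geq\sqrt{8/e}\approx1.72$ & $n^{-1/2}$\\
$2/\sqrt e<\ell/\sigma_1<\sqrt{8/e}$ & $n^{-\frac2\pi\arccos\left(2\sigma_1/(\sqrt e\,\ell)\right)}$, up to a power of $\log n$\\
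$\ell/\sigma_1<2/\sqrt e\approx1.21$ & $(\log n)^{-3/2}$
\end{tabular}
\end{center}
The upper bounds are attained by a single explicit estimator. They do not depend on the dimension or on the law of $\bX$.

The estimator also adapts to the distribution at hand (Theorem~\ref{thm:local}). It is asymptotically normal at rate $n^{-1/2}$ as soon as the optimal rule would give a point of noise level $\sigma_1$ a conditional coverage above $2\Phi(\sqrt{\log2})-1\approx59.5\%$. Below this value, no estimator has the parametric rate in the local minimax sense.

We then allow preliminary estimators, assuming that $\sigma$ is also bounded from below. For $\ell>2\sigma_1/\sqrt e$, replacing $f^*$ by an independent estimator with bounded error adds its mean squared error to the bound, with an arbitrarily small loss in the exponent when $\ell\leq\sqrt{8/e}\,\sigma_1$. The added term is unavoidable without further information on $f^*$ (Theorem~\ref{thm:mean}). This yields a data-driven bound on the excess risk of any PI (Corollary~\ref{cor:certificate}). Finally, for known $f^*$, we find the minimax rate when a polynomially accurate approximation of $\sigma^2$ is available. The middle regime then disappears, while the threshold $2\sigma_1/\sqrt e$ remains unless the approximation is very accurate (Theorem~\ref{thm:pilot}).

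\paragraph*{Related works.}
The oracle PI and its Lagrangian description are taken from~\cite{DHZ}. Minimax results on \emph{learning} optimal prediction sets under smoothness can be found in~\cite{LW,Ohn}, and the expected size of a \emph{given} conformal set is estimated in~\cite{DDR}. We are not aware of earlier rates for estimating the frontier with an unrestricted variance function.

Estimating a Bayes risk is a classical problem, for which no distribution-free rate exists~\cite{ADG}. Kong and Valiant~\cite{KV} showed that in linear models it can be easier than learning. The frontier is dual to an excess mass functional, whose estimation for smooth densities is studied in~\cite{BMT}. Recent works on arbitrary unknown variances~\cite{HSS,CS} are concerned with the mean or the regression coefficients.

Deconvolution of Gaussian scale mixtures is usually carried out on the scale $\log\sigma$; see~\cite{ESZ}, and~\cite{BC} for linear functionals in convolution models. On that scale our functional has finite smoothness, which leads to logarithmic rates. We use the bound on $\sigma$ to pass to a different coordinate, in which the functional can be analytic. Our closest methodological precedent is~\cite{PW}, where complex analysis produces elbows in the rates for discrete mixtures. The logarithmic lower bound uses the moment matching method of~\cite{LNS,CL}, and our treatment of preliminary estimators as black boxes follows~\cite{BKW}. The distributional identity behind Lemma~\ref{lem:h} is of a type familiar from the literature on Bougerol's identity~\cite{Vak}. What we add is its statistical use and the variance bound.

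\paragraph*{Outline of the paper.}
Section~\ref{sec:framework} describes the model and the frontier. Section~\ref{sec:estimation} constructs the estimator and states the minimax rates. Section~\ref{sec:ext} deals with preliminary estimators, non-Gaussian noise and coverage constraints, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{General framework}
\label{sec:framework}

We observe $n\geq2$ independent copies $(\bX_i,Y_i)$ of a pair $(\bX,Y)\in\bbR^d\times\bbR$ such that
\begin{equation}
\label{eq:model}
Y=f^*(\bX)+\sigma(\bX)\,\varepsilon\enspace,
\end{equation}
with $\varepsilon\sim\mathcal N(0,1)$ independent of $\bX$. We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and $W=Y-f^*(\bX)$ for the residual.

\subsection{Assumptions}

Dividing $Y$ and $\ell$ by the known bound $\sigma_1$, we may take $\sigma_1=1$. The following assumption is in force throughout.

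\begin{assumption}
\label{ass:upper}
The function $\sigma$ is measurable and $0<\sigma(\bx)\leq1$ for all $\bx$.
\end{assumption}

In Sections~\ref{sec:framework} and~\ref{sec:estimation} the function $f^*$ is known. The next assumption is used only in Section~\ref{sec:ext}.

\begin{assumption}
\label{ass:lower}
There is $\sigma_0\in(0,1/2]$ such that $\sigma(\bx)\geq\sigma_0$ for all $\bx$.
\end{assumption}

\subsection{Prediction interval with expected length}

A predictor $\Gamma$ maps each $\bx$ to a subset of $\bbR$. Its expected length is $\mathcal L(\Gamma)=\E[L(\Gamma(\bX))]$, where $L$ is the Lebesgue measure. For $\ell>0$, let
\[
\cR(\ell)=\inf\{\P(Y\notin\Gamma(\bX)):\ \mathcal L(\Gamma)\leq\ell\}\enspace.
\]
Optimal predictors are level sets of the conditional density $p(y|\bx)$~\cite{DHZ}. We index them by $s>0$:
\[
\lambda_s=\frac1{\sqrt{2\pi}\,s},\qquad \Gamma_s(\bx)=\{y:\ p(y|\bx)\geq\lambda_s\}\enspace.
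\]
The set $\Gamma_s(\bx)$ is empty if $\sigma(\bx)>s$. Otherwise it is the interval with center $f^*(\bx)$ and half-width $\sigma(\bx)\sqrt{2\log(s/\sigma(\bx))}$. Thus $s$ is the noise level above which the rule abstains. Define
\[
\gamma(a)=2\sqrt{a_+/\pi}\;e^{-a},\qquad Q(a)=\int_a^\infty\gamma,\qquad
A(s)=\E\left[Q\Big(\log\frac s{\sigma(\bX)}\Big)\right],\qquad G(s)=\mathcal L(\Gamma_s)\enspace.
\]
The function $Q$ is the survival function of the Gamma distribution with shape $3/2$.

\begin{proposition}
\label{prop:dual}
For every $\ell>0$ there is a unique $s^*$ such that $G(s^*)=\ell$. It satisfies $s^*\geq s_\ell:=\sqrt e\,\ell/2$, with equality when $\sigma\equiv\ell/2$. The predictor $\Gamma_{s^*}$ is optimal, and
\begin{equation}
\label{eq:dual}
\cR(\ell)=\max_{s>0}\ \{A(s)-\lambda_s\ell\}\enspace.
\end{equation}
The function in braces is strictly increasing on $(0,s^*]$ and strictly decreasing on $[s^*,\infty)$.
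\end{proposition}

In particular, $s^*$ and $\cR(\ell)$ depend on the model only through the law of $\sigma(\bX)$.

\subsection{Measures of performance}

The excess risk of a predictor $\Gamma$ with $\mathcal L(\Gamma)=\ell$ is
\[
\mathcal E(\Gamma)=\P(Y\notin\Gamma(\bX))-\cR(\ell)\enspace.
\]
For such a predictor, this is the excess risk studied in~\cite{DHZ}. Under Assumption~\ref{ass:upper} alone it cannot be made uniformly small, whatever the sample size.

\begin{proposition}
\label{prop:nolearn}
Let $\bX$ be uniform on $[0,1]^d$ and $f^*=0$. If a data-driven predictor satisfies $\E[\mathcal L(\hat\Gamma)]\leq\ell$ for every $\sigma$, then
\[
\sup_\sigma\ \big\{\P(Y\notin\hat\Gamma(\bX))-\cR(\ell)\big\}\geq\Phi(\ell)-\Phi(\ell/2)\enspace.
\]
\end{proposition}

For $\ell=2$ this gap exceeds $0.13$. We study instead the minimax risk
\[
\cM_n(\ell)=\inf_{\tilde\cR}\ \sup_{\P_\bX,\,\sigma}\ \E\big|\tilde\cR-\cR(\ell)\big|\enspace,
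\]
where the infimum is over all estimators and $\sigma$ satisfies Assumption~\ref{ass:upper}.

\section{Data-driven procedure}
\label{sec:estimation}

By~\eqref{eq:dual}, it is enough to estimate $A(s)$ uniformly over $s\geq s_\ell$.

\subsection{Empirical frontier}

\paragraph*{Change of coordinate.}
Write $\sigma(\bX)=1/\cosh T$ with $T\geq0$, and set
\[
F_s(t)=Q\big(\log(s\cosh t)\big),\qquad
\kappa_s(\omega)=\frac1\pi\int_\bbR F_s(t)\cos(\omega t)\,dt,\qquad
\psi(\omega)=\E[\cos(\omega T)]\enspace.
\]
Then $A(s)=\E[F_s(T)]$. Fourier inversion, which is justified by Lemma~\ref{lem:kappa} in the Appendix, gives
\[
A(s)=\int_0^\infty\kappa_s(\omega)\psi(\omega)\,d\omega\enspace.
\]

\paragraph*{Unbiased estimation.}
In this coordinate, $\psi$ has an explicit unbiased estimator. For $\omega\geq0$, let $h_\omega(0)=0$ and
\[
h_\omega(y)=\cosh\Big(\frac{\pi\omega}2\Big)\int_\bbR\cos\Big(\omega\arsinh\frac zy\Big)\varphi(z)\,dz,\qquad y\neq0\enspace.
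\]

\begin{lemma}
\label{lem:h}
For all $t\in\bbR$ and $\omega\geq0$,
\[
\E\Big[h_\omega\Big(\frac\varepsilon{\cosh t}\Big)\Big]=\cos(\omega t),\qquad
\E\Big[h_\omega\Big(\frac\varepsilon{\cosh t}\Big)^2\Big]^{1/2}\leq V(\omega):=3(1+\omega)^{3/4}e^{\pi\omega/4}\enspace.
\]
\end{lemma}

The prefactor of $h_\omega$ grows like $e^{\pi\omega/2}$. Integration over $z$ cancels half of this exponent, and the lower bounds below show that no more can be gained.

\paragraph*{Plug-in.}
Let $K=\frac2\pi\log n$ and $W_i=Y_i-f^*(\bX_i)$. For $s_0>0$, define
\[
\hat\psi(\omega)=\frac1n\sum_{i=1}^nh_\omega(W_i),\qquad
\hat A(s)=\int_0^K\kappa_s(\omega)\hat\psi(\omega)\,d\omega,\qquad
\hR_{s_0}(\ell)=\sup_{s\geq s_0}\ \{\hat A(s)-\lambda_s\ell\}\enspace.
\]
Our estimator is $\hR(\ell)=\hR_{s_\ell}(\ell)$. It has no tuning parameter and uses only the residuals.

\subsection{Theoretical guarantees}

By Proposition~\ref{prop:dual},
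\begin{equation}
\label{eq:transfer}
\big|\hR_{s_0}(\ell)-\cR(\ell)\big|\leq\sup_{s\geq s_0}\big|\hat A(s)-A(s)\big|\qquad\text{whenever }s^*\geq s_0\enspace.
\end{equation}
For $s>1$, let
\[
\alpha(s)=\min\Big\{\frac12,\ \frac2\pi\arccos\frac1s\Big\}\enspace.
\]

\begin{proposition}
\label{prop:upper}
There is a constant $C$, depending only on $s_0$, such that
\[
\E\Big[\sup_{s\geq s_0}\big|\hat A(s)-A(s)\big|\Big]\leq
\begin{cases}
C\,n^{-\alpha(s_0)}&\text{if }s_0>1,\\
C\,(\log n)^{-3/2}&\text{if }s_0\leq1.
\end{cases}
\]
\end{proposition}

The exponent comes from abstention. The function $F_s$ is singular where $1/\cosh t=s$. If $s>1$, the rule never abstains and there is no real singularity, but there are complex ones at $\pm i\arccos(1/s)$. Their distance to the real line sets the decay of $\kappa_s$, which has to compensate the growth $e^{\pi\omega/4}$ in Lemma~\ref{lem:h}.

\subsection{Rates of convergence}

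We can now state the main result.

\begin{theorem}
\label{thm:main}
Consider model~\eqref{eq:model} with known $f^*$, under Assumption~\ref{ass:upper}. For each $\ell>0$ there are $c,C>0$, depending only on $\ell$, such that for all large $n$:
\begin{enumerate}
\item[i)] if $\ell\geq\sqrt{8/e}$, then $c\,n^{-1/2}\leq\cM_n(\ell)\leq C\,n^{-1/2}$;
\item[ii)] if $2/\sqrt e<\ell<\sqrt{8/e}$, then
\[
c\,n^{-\alpha}(\log n)^{-7/2}\leq\cM_n(\ell)\leq C\,n^{-\alpha},\qquad\alpha=\frac2\pi\arccos\frac2{\sqrt e\,\ell}\enspace;
\]
\item[iii)] if $\ell<2/\sqrt e$, then $c\,(\log n)^{-3/2}\leq\cM_n(\ell)\leq C\,(\log n)^{-3/2}$.
\end{enumerate}
At $\ell=2/\sqrt e$, the upper bound of iii) holds, and $n^a\cM_n(\ell)\to\infty$ for every $a>0$. Each upper bound also holds for $\E[\sup_{\ell'\geq\ell}|\hR(\ell')-\cR(\ell')|]$.
\end{theorem}

At $\ell=2$, for instance, the optimal error rate can be estimated at the parametric rate, although every PI misses it by more than $0.13$ in the worst case.

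The lower bounds hold when $\bX$ is known to be uniform on $[0,1]^d$, so unlabeled data do not improve these rates. They also hold when $\bX$ is uniform on $\{0,1\}^d$ with $d\geq3\log_2n$. In that case every admissible $\sigma$ is $1$-Lipschitz.

The next result shows that the difficulty of a particular distribution is governed by its own $s^*$.

\begin{theorem}
\label{thm:local}
In the setting of Theorem~\ref{thm:main}, fix $\ell$ and the law $\nu$ of $\sigma(\bX)$, and suppose that $s^*>1$.
\begin{enumerate}
\item[i)] For every $a<\alpha(s^*)$, $n^a(\hR(\ell)-\cR(\ell))\to0$ in probability.
\item[ii)] If $s^*>\sqrt2$, then $g=\int_0^\infty\kappa_{s^*}(\omega)h_\omega\,d\omega$ satisfies $\E[g(W)^2]<\infty$, and
\[
\sqrt n\,\big(\hR(\ell)-\cR(\ell)\big)\longrightarrow\mathcal N\big(0,\Var g(W)\big)\quad\text{in distribution}.
\]
\item[iii)] If $s^*<\sqrt2$, fix any neighborhood of $\nu$ for the Kolmogorov distance. For large $n$, the minimax risk over the models in which the law of $\sigma(\bX)$ lies in this neighborhood is at least $c\,n^{-\alpha(s^*)}(\log n)^{-7/2}$, where $c>0$ depends on $\nu$ and $\ell$.
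\end{enumerate}
\end{theorem}

The rule $\Gamma_{s^*}$ covers a point of noise level $1$ with probability $2\Phi(\sqrt{2\log s^*})-1$. The condition $s^*>\sqrt2$ is therefore the $59.5\%$ condition of the introduction.

\section{Extension and other approach}
\label{sec:ext}

\subsection{Unknown regression function}

Let $\hat f$ be produced by any algorithm from independent data, on which we condition. We compute $\hat A$ from the residuals $Y_i-\hat f(\bX_i)$.

\begin{theorem}
\label{thm:mean}
Let Assumptions~\ref{ass:upper} and~\ref{ass:lower} hold. Suppose that $\sup|\hat f-f^*|\leq B$ and $\E[(\hat f-f^*)^2(\bX)]\leq\delta^2$.
\begin{enumerate}
\item[i)] Let $s_0>1$ and $a<\alpha(s_0)$, or let $s_0>\sqrt2$ and $a=1/2$. Then
\[
\E\Big[\sup_{s\geq s_0}\big|\hat A(s)-A(s)\big|\Big]\leq C\,(n^{-a}+\delta^2)\enspace,
\]
where $C$ depends only on $s_0,a,\sigma_0,B$. The same bound holds for $\E|\hR_{s_0}(\ell)-\cR(\ell)|$ if $s^*\geq s_0$.
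\item[ii)] For a fixed model with $s^*\geq s_0>\sqrt2$, if $B$ is fixed and $\delta^2=o(n^{-1/2})$, then $\hR_{s_0}(\ell)$ has the Gaussian limit of Theorem~\ref{thm:local}.
\item[iii)] If all that is known about $f^*$ is that $\sup|\hat f-f^*|\leq\delta\leq1/2$, then every estimator of $\cR(\ell)$ has worst-case risk at least $c\,\delta^2$, where $c>0$ depends only on $\ell$.
\end{enumerate}
\end{theorem}

Now let $\Gamma$ be any predictor built from independent data, with $\ell=\mathcal L(\Gamma)\in(0,\infty)$. Let $\hat\ell$ be its average length on $N$ new unlabeled points. Fix $s_0>\sqrt2$ and set
\[
\hat{\mathcal E}=\frac1n\sum_{i=1}^n\one_{\{Y_i\notin\Gamma(\bX_i)\}}-\hR_{s_0}(\hat\ell)\enspace.
\]

\begin{corollary}
\label{cor:certificate}
Under the assumptions of Theorem~\ref{thm:mean},
\[
\E\big[(\mathcal E(\Gamma)-\hat{\mathcal E})_+\big]\leq C\,(n^{-1/2}+\delta^2)+\sqrt{\Var L(\Gamma(\bX))/N}\enspace.
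\]
If $s^*\geq s_0$, and in particular if $\ell\geq2s_0/\sqrt e$, the same bound holds for $\E|\mathcal E(\Gamma)-\hat{\mathcal E}|$.
\end{corollary}

The first inequality requires no condition on $\ell$ or $s^*$. A small value of $\hat{\mathcal E}$ thus certifies that no predictor of the same expected length is much better than $\Gamma$.

\subsection{Preliminary estimator of the variance}

Smoothness assumptions such as those of~\cite{DHZ} provide estimators of $\sigma^2$ that are polynomially accurate in sup-norm. The next theorem gives the value of this information.

\begin{theorem}
\label{thm:pilot}
Let $f^*$ be known, let Assumptions~\ref{ass:upper} and~\ref{ass:lower} hold, and fix $\rho\in(0,1/2]$. Suppose that the estimator is given a function $\tilde v:\bbR^d\to[\sigma_0^2,1]$ with $\sup|\sigma^2-\tilde v|\leq n^{-\rho}$. For fixed $\ell$, the minimax risk for $\cR(\ell)$ over all $(\P_\bX,\sigma,\tilde v)$ is of order
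\[
n^{-1/2}\quad\text{if }\ell>2/\sqrt e,\qquad\qquad n^{-1/2}+n^{-3\rho/2}\quad\text{if }\ell<2/\sqrt e\enspace.
\]
\end{theorem}

\subsection{Beyond Gaussian setting}

Suppose that the noise is $S\varepsilon$, where $S\in[\sigma_0,1]$ is unobserved and $\varepsilon$ is independent of $(\bX,S)$. Our results apply with $(\bX,S)$ as the covariate, since $\hat A$ uses only residuals. The frontier for $(\bX,S)$ lies below the frontier for $\bX$, so the one-sided bound of Corollary~\ref{cor:certificate} remains valid. Two-sided statements do need Gaussian noise. Indeed, by the proof of Lemma~\ref{lem:reduction}, a sample cannot distinguish a latent scale from a sufficiently irregular variance function.

\subsection{Prediction interval under expected coverage constraint}

The proof of Proposition~\ref{prop:dual} also shows that the smallest expected length at error rate $\beta\in(0,1)$ is $\max_s(A(s)-\beta)/\lambda_s$. The maximum is attained at the value $s_\beta$ for which $\Gamma_s$ has error rate $\beta$. Since $\sigma\leq1$, we have $s_\beta\leq s_1:=\exp(\Phi^{-1}(1-\beta/2)^2/2)$.

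Suppose that $s_\beta\geq s_0>\sqrt2$. Replace $A$ by $\hat A$ and maximize over $[s_0,s_1]$. Under the assumptions of Theorem~\ref{thm:mean}, this estimates the optimal length with risk at most $Cs_1(n^{-1/2}+\delta^2)$. A conformal PI can then be compared with the shortest PI of the same coverage.

\section{Conclusion}
\label{sec:conclusion}

In the Gaussian model with known mean and bounded but otherwise arbitrary variance, the best error rate at a given expected length can be estimated although it cannot be attained uniformly. The rate is determined by the ratio between the noise level at which the optimal rule would abstain and the largest admissible noise level.

We have not determined the exact power of $\log n$ in the intermediate regime or at $\ell=2/\sqrt e$. The lower bound in the intermediate regime uses arbitrarily small variances, and we do not claim that its exponent is optimal under Assumption~\ref{ass:lower}. The numerical behavior of the estimator also remains to be studied.

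\appendix
\section*{Appendix}

Section~\ref{app:tech} collects the technical tools, and the remaining sections follow the order of the paper. The positive constants $c$ and $C$ may vary between occurrences and never depend on $n$.

\section{Technical results}
\label{app:tech}

\subsection{Decay of the Fourier transform}

\begin{lemma}
\label{lem:kappa}
For all $\omega\geq0$:
\begin{enumerate}
\item[i)] if $s\geq s_0>0$, then $|\kappa_s(\omega)|\leq C(1+\omega)^{-5/2}$, where $C$ depends only on $s_0$;
\item[ii)] if $0<\theta\leq\pi/3$ and $s\geq1/\cos\theta$, then $|\kappa_s(\omega)|\leq Ce^{-\theta\omega}(1+\omega)^{-2}$, where $C$ depends only on $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F_s$ is nonnegative, integrable and nonincreasing in $s$. This settles the case $\omega\leq1$, so let $\omega>1$. Put $a(t)=\log(s\cosh t)$. The derivative $F_s'=-\gamma(a)\tanh t$ is absolutely continuous, and
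\begin{equation}
\label{eq:second}
F_s''(t)=-\gamma'(a(t))\tanh^2t-\frac{\gamma(a(t))}{\cosh^2t},\qquad
\kappa_s(\omega)=-\frac1{\pi\omega^2}\int_\bbR F_s''(t)e^{i\omega t}\,dt\enspace.
\end{equation}

i) Since $a'(t)=\tanh t$, the term $\gamma'(a)\one_{\{a\leq1/\omega\}}\tanh^2t$ has $L^1$ norm at most $2\int_0^{1/\omega}|\gamma'|\leq C\omega^{-1/2}$. The rest of $F_s''$ vanishes at infinity and has total variation at most $C\omega^{1/2}$, because $a$, $\tanh^2$ and $\cosh^{-2}$ are monotone on each half-line. Its Fourier transform at $\omega$ is therefore at most $C\omega^{-1/2}$ as well.

ii) Let $z=t+ib$ with $|b|<\theta$. We have $\re\cosh z=\cosh t\cos b$, and hence $\re a(z)>\log\cosh t\geq0$ for the principal logarithm. So $F_s$ extends holomorphically to this strip. On the strip, $|\tanh z|\leq2$, $|\cosh z|\geq1/2$ and $|\im a|\leq\pi/2$. By~\eqref{eq:second},
\[
|F_s''(z)|\leq C\big(|a|^{-1/2}+|a|^{1/2}\big)e^{-\re a}\leq C\big(1+|a|^{-1/2}\big)(\cosh t)^{-1/2}\enspace.
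\]
For $b\in[\theta/2,\theta)$ we have $|a|\geq|\im a|=\arctan(|\tanh t|\tan b)\geq c\min(|t|,1)$. Thus $\int|F_s''(t+ib)|\,dt\leq C$, uniformly in $s$ and $b$. Move the integral in~\eqref{eq:second} to the line $\im z=b$, and let $b\uparrow\theta$.
\end{proof}

\subsection{Reduction to mixtures}

Suppose that the covariate space has a partition into $M\geq n^3$ cells of equal probability. This holds for both designs mentioned after Theorem~\ref{thm:main}. Let $\Pi_\pm$ be two laws for a pair $(m,\varsigma)\in\bbR\times(0,1]$. Denote by $q_\pm$ the law of $m+\varsigma\varepsilon$, and by $A_\pm$, $G_\pm$ and $\cR_\pm$ the quantities $A$, $G$ and $\cR(\ell)$ computed from the law of $\varsigma$. We define two priors by drawing the values of $(f^*,\sigma)$ on the cells independently from $\Pi_\pm$.

\begin{lemma}
\label{lem:reduction}
Under one of the two priors, any given estimator of $\cR(\ell)$ has Bayes risk at least
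\[
\frac12|\cR_+-\cR_-|\Big(1-\TV(q_+^{\otimes n},q_-^{\otimes n})-\frac{n^2}M\Big)-\frac2{\sqrt M}\enspace.
\]
The bound remains true if each draw includes a label that has the same law under $\Pi_\pm$ and is revealed for every cell. In that case $q_\pm$ stands for the joint law of the label and $m+\varsigma\varepsilon$.
\end{lemma}

\begin{proof}
The map $\sigma\mapsto Q(\log(s/\sigma))$ is monotone with values in $[0,1]$. By~\eqref{eq:dual}, $\cR(\ell)$ is therefore a $1$-Lipschitz function of the law of $\sigma(\bX)$ for the Kolmogorov distance. Under either prior this law is an empirical measure of $M$ draws. Its distance to the law of $\varsigma$ exceeds $u$ with probability at most $2e^{-2Mu^2}$~\cite{Mas}. Hence $\E_\pm|\cR(\ell)-\cR_\pm|\leq2/\sqrt M$.

With probability at least $1-n^2/M$, the $\bX_i$ fall in distinct cells. Given such covariates, the observations have law $q_\pm^{\otimes n}$ and are independent of the labels of the other cells. The two laws of the data are thus at total variation distance $\tau\leq\TV(q_+^{\otimes n},q_-^{\otimes n})+n^2/M$. Finally, any estimator satisfies $\E_+|\tilde\cR-\cR_+|+\E_-|\tilde\cR-\cR_-|\geq|\cR_+-\cR_-|(1-\tau)$.
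\end{proof}

Unless stated otherwise we take $m=0$. Recall that $\TV(q_+^{\otimes n},q_-^{\otimes n})\to0$ if $n\chi^2(q_+,q_-)\to0$. To separate $\cR_+$ from $\cR_-$, we use the following consequence of Proposition~\ref{prop:dual}:
\begin{equation}
\label{eq:sep}
G_+(s)=\ell\quad\Longrightarrow\quad\cR_--\cR_+\geq A_-(s)-A_+(s)\enspace.
\end{equation}

\subsection{Moment matching}

For a continuous function $u$ and $k\geq1$, let $E_k(u)$ be the error of best uniform approximation of $u$ on $[-r,r]$ by polynomials of degree at most $k$. We use three classical facts.
\begin{itemize}
\item $E_k(|z|^{3/2})\geq c(r/k)^{3/2}$~\cite{Ber}. By symmetry, the same holds for $z_+^{3/2}$ with $c/2$ in place of $c$.
\item $E_k(u)\leq C(r/k)^2\sup|u''|$ if $u$ is twice continuously differentiable (Jackson's theorem, see~\cite{DL}).
\item There are probability measures $\mu_\pm$ on $[-r,r]$ with the same first $k$ moments such that $\int u\,d(\mu_--\mu_+)=2E_k(u)$~\cite{LNS,CL}.
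\end{itemize}

\begin{lemma}
\label{lem:moments}
Let $\ell<2/\sqrt e$ and fix $\bar s\in(\max(s_\ell,0.9),1)$. Let $0<r\leq1-\bar s^2$ and $k\geq1$, with $r/k$ small enough. There are two labeled laws $\Pi_\pm$ as in Lemma~\ref{lem:reduction}, with $\varsigma\in[1/2,1]$, such that the label determines $\varsigma^2$ up to an error $r$, and
\[
\cR_--\cR_+\geq c\,(r/k)^{3/2},\qquad\chi^2(q_+,q_-)\leq3r^{2k+2}\enspace.
\]
\end{lemma}

\begin{proof}
Let $u(z)=Q(-\frac12\log(1-z))$. This is the integrand of $A(\bar s)$ at $\sigma^2=\bar s^2(1-z)$. The function $1-Q(a)$ is $a_+^{3/2}$ times an entire function that is positive at $0$. Hence $u(z)=1-c_0z_+^{3/2}+u_1(z)$, where $c_0>0$ and $u_1$ is twice continuously differentiable on $[-1/5,1/5]\supset[-r,r]$. The first two facts give $E_k(u)\geq c(r/k)^{3/2}$ when $r/k$ is small. Take $\mu_\pm$ from the third fact.

Let $\bar\ell=2\bar s/\sqrt e>\ell$, and fix $\eta>0$ with $\eta\bar\ell<\ell\leq(1-\eta)\bar\ell$. With probability $\eta$, the label is $1$ and $\varsigma^2=\bar s^2(1-z)$, where $z$ has law $\frac12(\delta_0+\mu_\pm)$. Otherwise the label is $0$ and $\varsigma=\sigma'$, a constant common to both laws.

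The intervals of $\Gamma_{\bar s}$ have length at most $\bar\ell$. As $\sigma'$ ranges over $[\bar s/\sqrt e,\bar s)$, the length at noise level $\sigma'$ takes every value in $(0,\bar\ell]$. We can thus choose $\sigma'$ so that $G_+(\bar s)=\ell$. All values of $\varsigma$ lie in $[1/2,1]$, and~\eqref{eq:sep} gives $\cR_--\cR_+\geq\eta E_k(u)$.

Let $\varphi_v$ be the density of $\mathcal N(0,v)$. A Gaussian integration gives
\[
\int\frac{\varphi_{1-z}\,\varphi_{1-z'}}{\varphi}=(1-zz')^{-1/2}=\sum_{j\geq0}\binom{2j}j4^{-j}(zz')^j\enspace.
\]
Given label $1$, both densities of $\varsigma\varepsilon/\bar s$ are at least $\varphi/2$. Given label $0$, the two laws agree. Therefore
\[
\chi^2(q_+,q_-)\leq\frac12\sum_{j>k}\Big(\int z^j\,d(\mu_+-\mu_-)\Big)^2\leq2\sum_{j>k}r^{2j}\leq3r^{2k+2}\enspace.\qedhere
\]
\end{proof}

\section{Proof of Section~\ref{sec:framework}}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
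At a point with $\sigma\leq s$, put $z=\sqrt{2\log(s/\sigma)}$. The length of $\Gamma_s$ is $2\sigma z=2sze^{-z^2/2}\leq2s/\sqrt e$, with equality for $z=1$. It follows that $G$ is continuous, goes from $0$ to $\infty$, and is strictly increasing where it is positive. This gives the existence and uniqueness of $s^*$, the bound $s^*\geq s_\ell$, and the equality case.

At the same point, $\int\min(p(y|\bx),\lambda_s)\,dy=2(1-\Phi(z))+2z\varphi(z)$. This equals $Q(z^2/2)$, since both expressions equal $1$ at $z=0$ and have derivative $-2z^2\varphi(z)$. If $\sigma>s$, the integral is $1$. So for any predictor,
\[
\P(Y\notin\Gamma(\bX))+\lambda_s\mathcal L(\Gamma)\geq\E\int\min(p(y|\bX),\lambda_s)\,dy=A(s)\enspace,
\]
with equality for $\Gamma_s$. This proves~\eqref{eq:dual} and the optimality of $\Gamma_{s^*}$. Finally, the derivative of $A(s)-\lambda_s\ell$ with respect to $\lambda_s$ is $G(s)-\ell$, which gives the monotonicity.
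\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nolearn}]
On $M$ cells of equal probability, draw $\sigma$ independently and uniformly from $\{u,1\}$, where $u>0$ is small. With probability at least $1-n/M$, the cell of the test point contains no labeled observation. Its noise level is then independent of $\hat\Gamma(\bX)$. A set of measure $x$ misses a standard Gaussian variable with probability at least $2(1-\Phi(x/2))$, which is convex and decreasing in $x$. The average error rate is thus at least $1-\Phi(\ell/2)-n/M$.

As $M\to\infty$, the average of $\cR(\ell)$ tends to its value for the uniform law on $\{u,1\}$. Give length $\sqrt u$ to noise level $u$ and length $2\ell-\sqrt u$ to noise level $1$. This shows that the limiting value is at most $1-\Phi(\ell)+o(1)$ as $u\to0$.
\end{proof}

\section{Proof of Section~\ref{sec:estimation}}

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
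Let $Z$ be standard Gaussian and independent of $\varepsilon$. The variable $Z\cosh t/\varepsilon$ is Cauchy with scale $\cosh t$. Since $\cosh(u-t)\cosh(u+t)=\cosh^2t+\sinh^2u$, its image under $\arsinh$ has density
\[
\frac1\pi\,\frac{\cosh t\cosh u}{\cosh^2t+\sinh^2u}=\frac1{2\pi}\Big(\frac1{\cosh(u-t)}+\frac1{\cosh(u+t)}\Big)\enspace.
\]
The characteristic function of this density is $\cos(\omega t)/\cosh(\pi\omega/2)$, which proves the first claim.

For the second claim, the substitution $z=|y|\sinh u$ gives
\[
h_\omega(y)=\cosh(\pi\omega/2)\int_\bbR e^{i\omega u}\,|y|\cosh u\ \varphi(y\sinh u)\,du\enspace.
\]
For $0\leq b<\pi/4$, we have $|\cosh(u+ib)|\leq\cosh u$ and $\re\sinh^2(u+ib)=\cos(2b)\sinh^2u-\sin^2b$. We may therefore move the integral to the line of imaginary part $b$, and obtain
\begin{equation}
\label{eq:hbound}
|h_\omega(y)|\leq e^{(\pi/2-b)\omega}\,(\cos2b)^{-1/2}\exp\big(y^2\sin^2b/2\big)\enspace.
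\end{equation}
Since $\E[\exp(\varepsilon^2\sin^2b)]=(\cos2b)^{-1/2}$, the $L^2$ norm in the statement is at most $e^{(\pi/2-b)\omega}(\cos2b)^{-3/4}$. Take $b=\frac\pi4\frac\omega{1+\omega}$. Then $\cos2b\geq1/(1+\omega)$ and $(\pi/2-b)\omega\leq\pi(\omega+1)/4$. We conclude because $e^{\pi/4}\leq3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\bar\kappa=\sup_{s\geq s_0}|\kappa_s|$. As $|\psi|\leq1$,
\begin{equation}
\label{eq:master}
\E\Big[\sup_{s\geq s_0}|\hat A(s)-A(s)|\Big]\leq\int_0^K\bar\kappa(\omega)\,\E|\hat\psi(\omega)-\psi(\omega)|\,d\omega+\int_K^\infty\bar\kappa(\omega)\,d\omega\enspace.
\end{equation}
Lemma~\ref{lem:h} gives $\E|\hat\psi(\omega)-\psi(\omega)|\leq V(\omega)/\sqrt n=3(1+\omega)^{3/4}e^{-\pi(K-\omega)/4}$.

If $s_0>1$, apply Lemma~\ref{lem:kappa}~ii) with $\theta=\pi\alpha(s_0)/2\leq\pi/4$. For $\omega\leq K$ we have $e^{-\theta\omega-\pi(K-\omega)/4}\leq e^{-\theta K}$. Since $(1+\omega)^{-5/4}$ is integrable, both terms of~\eqref{eq:master} are at most $Ce^{-\theta K}=Cn^{-\alpha(s_0)}$.

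If $s_0\leq1$, Lemma~\ref{lem:kappa}~i) bounds the two terms by $CK^{-7/4}$ and $CK^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}, i) and ii)]
The argument applies to $\hR_{s_0}$ for any fixed $s_0\leq s^*$. For small $\eta>0$, let $I=[s^*-\eta,s^*+\eta]$. By Proposition~\ref{prop:upper}, $\hat A$ is uniformly consistent on $[s_0,\infty)$. By the strict monotonicity in Proposition~\ref{prop:dual}, the supremum defining $\hR_{s_0}$ can then be restricted to $I\cap[s_0,\infty)$ with probability tending to one. On this event,
\begin{equation}
\label{eq:sandwich}
(\hat A-A)(s^*)\leq\hR_{s_0}(\ell)-\cR(\ell)\leq\sup_{s\in I}\,(\hat A-A)(s)\enspace.
\end{equation}
Part i) follows from Proposition~\ref{prop:upper} at $s^*-\eta$ and the continuity of $\alpha$.

For ii), choose $\theta\in(\pi/4,\pi/3)$ with $1/\cos\theta<s^*$, and take $\eta<s^*-1/\cos\theta$. Lemmas~\ref{lem:h} and~\ref{lem:kappa} show that $g(W)$ is square integrable. Let
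\[
Z_n=\frac1n\sum_{i=1}^ng(W_i)-\E[g(W)]=\int_0^\infty\kappa_{s^*}(\hat\psi-\psi)\enspace.
\]
Then
\[
\sqrt n\ \E\Big[\sup_{s\in I}|(\hat A-A)(s)-Z_n|\Big]\leq\int_0^\infty\sup_{s\in I}|\kappa_s-\kappa_{s^*}|\,V+C\int_K^\infty e^{-\theta\omega}\big(V(\omega)+\sqrt n\big)\,d\omega\enspace.
\]
The last term tends to $0$ as $n\to\infty$, because $\theta>\pi/4$. The first term tends to $0$ as $\eta\to0$, by dominated convergence. With~\eqref{eq:sandwich}, this gives $\hR_{s_0}(\ell)-\cR(\ell)=Z_n+o_\P(n^{-1/2})$, and the central limit theorem applies.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:local}, iii)]
We perturb $\nu$ at frequency $K$ in the coordinate $t$. Let $\eta=1/K$, and let $\mu_\pm$ be the images under $t\mapsto1/\cosh t$ of the probability densities
\[
\varphi(t)\Big(1\pm\tfrac12\big(\cos Kt-e^{-K^2/2}\big)\Big)\enspace.
\]
Under $\Pi_\pm$, let $\varsigma$ have law $(1-2\eta)\nu+\eta\delta_1+\eta\mu_\pm$.

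\emph{Step 1: the two samples are indistinguishable.} We have $q_\pm\geq\eta\varphi$ and $q_+-q_-=\eta D$, where
\[
D(y)=\int_\bbR\varphi(t)\big(e^{iKt}-e^{-K^2/2}\big)\cosh t\ \varphi(y\cosh t)\,dt\enspace.
\]
Since $\cosh t\geq1$, we have $|D(y)|\leq Ce^{-y^2/2}$. Moreover, for $0\leq b\leq\pi/4$,
\[
\re\cosh^2(t+ib)=\tfrac12(1+\cosh2t\,\cos2b)\geq\tfrac12\enspace.
\]
Moving the integral that contains $e^{iKt}$ to the line of imaginary part $\pi/4$ gives $|D(y)|\leq Ce^{-\pi K/4}e^{-y^2/4}$. Therefore
\[
\chi^2(q_+,q_-)\leq\eta\int\frac{D^2}\varphi\leq C\eta\int_\bbR\min\big(n^{-1},e^{-y^2/2}\big)\,dy\leq\frac C{n\sqrt{\log n}}\enspace.
\]

\emph{Step 2: the functions $A_\pm$ are separated.} Let $s$ range over a compact neighborhood of $s^*$ in $(1,\sqrt2)$, and put $\theta=\arccos(1/s)$. Then
\[
A_+(s)-A_-(s)=\eta\,\big(J(s)+O(e^{-K^2/2})\big),\qquad J(s)=\int_\bbR\varphi(t)F_s(t)e^{iKt}\,dt\enspace.
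\]
The function $Q(a)=1-\frac2{\sqrt\pi}\int_0^a\sqrt r\,e^{-r}dr$ extends holomorphically from $(0,\infty)$ to $\mathbb C\setminus(-\infty,0]$. In the strip $0\leq\im z\leq\pi/3$, the number $\log(s\cosh z)$ lies in $(-\infty,0]$ exactly on the segment $[i\theta,i\pi/3]$. Off this segment, $F_s$ is holomorphic and bounded. Its limits at $ib$ from the right and from the left are $1+iU(b)$ and $1-iU(b)$, where
\[
U(b)=\frac2{\sqrt\pi}\int_0^{-\log(s\cos b)}\sqrt r\,e^r\,dr\geq c\,(b-\theta)^{3/2}\enspace.
\]
The inequality holds because $-\log(s\cos b)\geq(b-\theta)\tan\theta$. Move the contour of $J(s)$ to the line $\im z=\pi/3$, going down the left side of the segment and up its right side. Since $\varphi(ib)\geq\varphi(0)$, for large $K$ we get
\[
J(s)=-2\int_\theta^{\pi/3}U(b)\varphi(ib)e^{-Kb}\,db+O(e^{-\pi K/3})\leq-c\,K^{-5/2}e^{-\theta K}\enspace.
\]
Hence $A_-(s)-A_+(s)\geq c\,K^{-7/2}e^{-K\arccos(1/s)}$, uniformly on the neighborhood.

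\emph{Step 3: conclusion.} Since $s^*>1$, the function $G$ associated with $\nu$ has a positive continuous derivative near $s^*$. Also $|G_+-G|\leq C\eta$ there. The solution $s_+$ of $G_+(s_+)=\ell$ thus satisfies $|s_+-s^*|\leq C/K$. By~\eqref{eq:sep} and Step~2,
\[
\cR_--\cR_+\geq c\,K^{-7/2}e^{-K\arccos(1/s^*)}\geq c\,n^{-\alpha(s^*)}(\log n)^{-7/2}\enspace.
\]
Lemma~\ref{lem:reduction} and Step~1 give a lower bound of the same order on the Bayes risk. Under both priors, the law of $\sigma(\bX)$ leaves the prescribed neighborhood of $\nu$ with probability at most $2e^{-cM}$. This event has a negligible effect, since estimators may be assumed to take values in $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds, including their uniformity in $\ell'\geq\ell$, follow from~\eqref{eq:transfer} and Proposition~\ref{prop:upper} with $s_0=s_\ell$. We turn to the lower bounds.

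For i), a constant $\sigma$ gives $\cR(\ell)=2(1-\Phi(\ell/(2\sigma)))$. Take $\sigma^2=1$ and $\sigma^2=1-n^{-1/2}/2$. The two values of $\cR(\ell)$ differ by at least $cn^{-1/2}$, and the Kullback--Leibler divergence between the samples is bounded. Le Cam's two-point bound applies.

For ii), apply Theorem~\ref{thm:local}~iii) to $\nu=\delta_{\ell/2}$, for which $s^*=s_\ell$. If $\ell=2/\sqrt e$, take instead $\nu=\delta_u$ with $u\neq\ell/2$ close to $\ell/2$. Then $s^*=u\exp(\ell^2/(8u^2))$ is larger than $1$ and arbitrarily close to it, which rules out every polynomial rate.

For iii), apply Lemmas~\ref{lem:reduction} and~\ref{lem:moments} with $r=1-\bar s^2<1/e$ and $k=\lceil\log n\rceil$.
\end{proof}

\section{Proof of Section~\ref{sec:ext}}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
i) Fix $\eta\in(0,\pi/4)$ and let $H(x,v)=\E[h_\omega(x+\sqrt v\,\varepsilon)]$. As $h_\omega$ is bounded and even, $H$ is entire and even in $x$, and $\partial_x^2H=2\partial_vH$. Thus
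\[
H(x,v)=\sum_{j\geq0}\frac{(2x^2)^j}{(2j)!}\,\partial_v^jH(0,v)\enspace.
\]
By Lemma~\ref{lem:h}, $H(0,\cosh^{-2}t)=\cos(\omega t)$. The map $t\mapsto\cosh^{-2}t$ sends the strip $|\im t|<\eta$ onto an open neighborhood of $(0,1]$, and identifies only $t$ with $-t$. Since $\cos(\omega t)$ is even, $H(0,\cdot)$ extends holomorphically to this neighborhood, where it is bounded by $e^{\eta\omega}$. Cauchy's estimates give $|\partial_v^jH(0,v)|\leq j!\,r^{-j}e^{\eta\omega}$ on $[\sigma_0^2,1]$, for some $r>0$ depending only on $\eta$ and $\sigma_0$. For $|x|\leq B$, we deduce
\begin{equation}
\label{eq:bias}
|H(x,v)-H(0,v)|\leq e^{\eta\omega}\big(e^{2x^2/r}-1\big)\leq Cx^2e^{\eta\omega}\enspace.
\end{equation}
Next,~\eqref{eq:hbound} with $b=\pi/4-\eta$ bounds the $L^2$ norm of $h_\omega(x+\sqrt v\,\varepsilon)$ by $Ce^{(\pi/4+\eta)\omega}$. Taking $x=(f^*-\hat f)(\bX)$ and $v=\sigma^2(\bX)$, we get
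\[
\E|\hat\psi(\omega)-\psi(\omega)|\leq Ce^{\eta\omega}\big(n^{-1/2}e^{\pi\omega/4}+\delta^2\big)\enspace.
\]
Insert this into~\eqref{eq:master}, and use Lemma~\ref{lem:kappa} with $\theta=\min(\arccos(1/s_0),\pi/3)$. If $\theta>\pi/4$, the choice $\eta<\theta-\pi/4$ gives $C(n^{-1/2}+\delta^2)$. Otherwise, any $\eta<\theta$ gives $C(n^{-2(\theta-\eta)/\pi}+\delta^2)$. The statement on $\hR_{s_0}$ follows from~\eqref{eq:transfer}.

ii) Let $\hat\psi^\circ$ and $\hat A^\circ$ be computed from the true residuals. By~\eqref{eq:bias},
\[
\sqrt n\ \E|\hat\psi(\omega)-\hat\psi^\circ(\omega)|\leq\E\big[(h_\omega(Y-\hat f(\bX))-h_\omega(W))^2\big]^{1/2}+C\sqrt n\,\delta^2e^{\eta\omega}\enspace.
\]
For each $\omega$ the right side tends to $0$, since $h_\omega$ is bounded and continuous away from $0$. It is also at most $Ce^{(\pi/4+\eta)\omega}$. Dominated convergence gives $\sup_{s\geq s_0}|\hat A-\hat A^\circ|=o_\P(n^{-1/2})$. We conclude by the proof of Theorem~\ref{thm:local}~ii).

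iii) Take $\hat f=0$ and $\bX$ uniform on $[0,1]^d$. Let $(Z_t)$ be a standard Brownian motion, and let $\tau$ be the minimum of $\delta^2$ and its exit time from $(-\delta,\delta)$. Set $(m,\varsigma^2)=(0,1)$ under $\Pi_-$, and $(m,\varsigma^2)=(Z_\tau,1-\tau)$ under $\Pi_+$. By the strong Markov property, $q_+=q_-=\mathcal N(0,1)$. Using intervals of constant length $\ell$,
\[
\cR_+\leq\E\Big[2-2\Phi\Big(\frac\ell{2\sqrt{1-\tau}}\Big)\Big]\leq\cR_--c\,\E[\tau]\enspace.
\]
By Brownian scaling, $\E[\tau]$ is a positive constant times $\delta^2$. Apply Lemma~\ref{lem:reduction} and let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:certificate}]
Let $\bar{\mathcal E}=\P(Y\notin\Gamma(\bX))-\sup_{s\geq s_0}\{A(s)-\lambda_s\ell\}$. By~\eqref{eq:dual}, $\bar{\mathcal E}\geq\mathcal E(\Gamma)$, with equality if $s^*\geq s_0$. The map $\hR_{s_0}$ is Lipschitz with constant $\lambda_{s_0}\leq1$. Hence
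\[
\E|\hat{\mathcal E}-\bar{\mathcal E}|\leq n^{-1/2}+\E\Big[\sup_{s\geq s_0}|\hat A(s)-A(s)|\Big]+\E|\hat\ell-\ell|\enspace,
\]
and Theorem~\ref{thm:mean} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pilot}]
The lower bound $cn^{-1/2}$ follows from the two constant variances used for Theorem~\ref{thm:main}~i), with $\tilde v=1$. For $\ell<2/\sqrt e$, the lower bound $cn^{-3\rho/2}$ follows from Lemmas~\ref{lem:reduction} and~\ref{lem:moments} with $r=n^{-\rho}$ and $k=\lceil1/\rho\rceil$. Here $\tilde v$ equals $\bar s^2$ on cells with label $1$ and $\sigma'^2$ on the others.

For the upper bounds, let $u_s(v)=Q(\log s-\frac12\log v)$, and let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. Put $\tilde v_i=\tilde v(\bX_i)$ and
\[
\xi_{ij}=\frac{\tilde v_i^{\,j}\,\mathrm{He}_{2j}(W_i/\sqrt{\tilde v_i})}{(2j-1)!!},\qquad
\tilde A(s)=\frac1n\sum_{i=1}^n\sum_{j=0}^k\frac{u_s^{(j)}(\tilde v_i)}{j!}\,\xi_{ij}\enspace.
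\]
Then $\E[\xi_{ij}|\bX_i]=(\sigma^2(\bX_i)-\tilde v_i)^j$, and $\E[\xi_{ij}^2]\leq C$ for $j\leq k$. The bias of $\tilde A(s)$ is therefore the mean of a Taylor remainder.

If $\ell>2/\sqrt e$, take $k=\lceil1/\rho\rceil$. Each derivative of $u_s$ is bounded on $[\sigma_0^2,1]$, uniformly in $s\geq s_\ell>1$, so the bias is at most $C/n$. If $\ell<2/\sqrt e$, take $k=1$. The derivative $u_s'(v)=\gamma(\log s-\frac12\log v)/(2v)$ is $1/2$-H\"older on $[\sigma_0^2,1]$, uniformly in $s$, so the bias is at most $Cn^{-3\rho/2}$.

In both cases, the functions $u_s^{(j)}$ with $j\leq k$ and $s\geq s_\ell$ have uniformly bounded sup-norm and total variation on $[\sigma_0^2,1]$. Writing them as integrals of indicators of half-lines gives
\[
\sup_{s\geq s_\ell}|\tilde A(s)-\E[\tilde A(s)]|\leq C\sum_{j=0}^k\ \sup_x\Big|\frac1n\sum_{i=1}^n\Big(\xi_{ij}\one_{\{\tilde v_i\geq x\}}-\E\big[\xi_{ij}\one_{\{\tilde v_i\geq x\}}\big]\Big)\Big|\enspace.
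\]
After symmetrization, and once the $\tilde v_i$ are ordered, each supremum is bounded by the maximum of a random walk with independent centered steps. Doob's inequality bounds its expectation by $Cn^{-1/2}$. We conclude by~\eqref{eq:transfer}, with $\tilde A$ in place of $\hat A$.
\end{proof}

\end{document}
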